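# A short convergence proof for the doubly stabilized bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems of de Oliveira and Solodov for their doubly stabilized bundle method, which minimizes a finite convex function over a closed convex subset of $\mathbb R^n$. One argument covers exact oracles and oracles with uniformly bounded errors. In the latter case, optimality is reached up to the sum of the two error bounds. The proof treats proximal and level iterations together: while the level is fixed, the optimal value of the subproblem is nondecreasing along null steps of both kinds. It also shows that two linearizations suffice after a null step, where the original inexact theorem asks for up to four.

**Keywords** Nonsmooth optimization · Bundle method · Double stabilization · Inexact oracle

**Mathematics Subject Classification** 90C25 · 65K05

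## 1 Introduction

Consider the problem

$$f^{\inf}:=\inf_{x\in\mathcal X}f(x),\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ convex and $\mathcal X\subset\mathbb R^n$ nonempty, closed and convex. The set $\mathcal X$ may be unbounded, and the infimum may be unattained or equal to $-\infty$.

A bundle method for (1) maintains a model $\check f_k$ of $f$ and a stability center $\hat x_k$. Proximal methods [8,9] minimize the model plus a quadratic term centered at $\hat x_k$. Level methods [1,11] project $\hat x_k$ onto a sublevel set of the model. The doubly stabilized method of de Oliveira and Solodov [4] uses both devices:

$$x_{k+1}:=\arg\min\Big\{\check f_k(x)+\frac1{2\tau_k}|x-\hat x_k|^2:\ \check f_k(x)\le\ell_k,\ x\in\mathcal X\Big\}.\tag{2}$$

The parameters $\tau_k$ and $\ell_k$ are updated using a Lagrange multiplier of the level constraint, whose existence the method presupposes. An iteration is called *proximal* if this multiplier vanishes, and *level* otherwise.

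The main results of [4] are its Theorem 1, for exact oracles, and its Theorem 2, for oracles with bounded errors. Each is proved in three cases, and the case of a final run of null steps is divided further according to the type of the iterations. The proximal parts rest on earlier convergence theorems, namely [8, Thm. XV.3.2.4], [2, Prop. 2.2], and [3, Thm. 6.4] or [10, Lemma 3.3]. A variant of the level update also uses [1, Thm. 3.7]. In that variant and in the inexact case, the bundle has to retain two additional linearizations from the latest proximal iteration, so that the proximal theory can be applied to a subsequence.

We prove both theorems together, from two short lemmas. The simplifications are as follows:

- one inequality, (14) below, handles null steps of both types, in any order;
- empty level sets, descent steps and changes of the level are all counted by one lower bound on the target decrease;
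- no earlier convergence theorem is used;
- the two additional linearizations are not needed.

Several ingredients are borrowed. Monotonicity of the subproblem values along null steps is the classical tool for proximal bundle methods [2,8,10]; see [12, Lemma 2] for a recent statement. The estimates of $|z-\hat x_k|$ in our final proof are of the kind used in [2] and [4, Lemma 6]. The two elementary estimates in our Lemma 2 come from the proof of [4, Lemma 7]. That proof also shows, by a projection argument, that the multipliers are unbounded along an infinite run of null *level* steps with fixed level. Our contribution is to observe that the classical proximal argument survives the level constraint, and so gives this conclusion for any mixture of null steps, and to organize the whole analysis around that fact.

Among later works, [6,12] obtain rates for proximal bundle methods with exact oracles and no level constraint. Ouorou [13] uses subproblem (2) on a compact set, in an accelerated scheme that has no null steps. These results do not contain the theorems of [4]. Surveys of the area are [5,7]; we have not compared our proof with their expositions. The proofs in [4] are the simplest previous ones known to us.

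Section 2 describes the method, Section 3 proves convergence, and Section 4 closes with some remarks. Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. A point $x\in\mathcal X$ is an *$\varepsilon$-approximate solution* if $f(x)\le f^{\inf}+\varepsilon$.

## 2 The doubly stabilized bundle method

We allow inexact data from the start. At $x\in\mathcal X$ the oracle returns $f_x\in\mathbb R$ and $g_x\in\mathbb R^n$ with

$$|f_x-f(x)|\le\eta,\qquad f_x+\langle g_x,y-x\rangle\le f(y)+\eta^g\quad\text{for all }y\in\mathbb R^n,\tag{3}$$

where $\eta,\eta^g\ge0$ are constants. This is the assumption [4, (22)–(23)]. The oracle is *exact* if $\eta=\eta^g=0$. By (3),

$$|g_x|\le\max_{|u|\le1}f(x+u)-f(x)+\eta+\eta^g.$$

Since $f$ is continuous, $g_x$ is bounded on bounded subsets of $\mathcal X$.

The linearization at an iterate $x_k$ is $\bar f_k(x):=f_{x_k}+\langle g_{x_k},x-x_k\rangle$. A *model* is any convex function $\check f_k:\mathbb R^n\to\mathbb R$ with $\check f_k\le f+\eta^g$ on $\mathcal X$. We write $\hat f_k$ for the oracle value stored with the center $\hat x_k$. Given a target decrease $v_k^\ell$, the level is $\ell_k:=\hat f_k-v_k^\ell$.

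With $E_k:=\{(x,r):x\in\mathcal X,\ \check f_k(x)\le r\}$, subproblem (2) reads

$$\varphi_k:=\min\Big\{r+\frac1{2\tau_k}|x-\hat x_k|^2:\ (x,r)\in E_k,\ r\le\ell_k\Big\}.\tag{4}$$

When (4) is feasible, the method computes its solution $(x_{k+1},r_{k+1})$ and a Lagrange multiplier $\lambda_k\ge0$ for the constraint $r\le\ell_k$. This means that

$$\begin{gathered}(x_{k+1},r_{k+1})\ \text{ minimizes }\ r+\frac1{2\tau_k}|x-\hat x_k|^2+\lambda_k(r-\ell_k)\ \text{ over }E_k,\\ \lambda_k(r_{k+1}-\ell_k)=0.\end{gathered}\tag{5}$$

As in [4], the availability of $\lambda_k$ is part of the definition of the method. It is automatic when $\mathcal X$ and $\check f_k$ are polyhedral. Put

$$\mu_k:=1+\lambda_k,\quad \hat g_k:=\frac{\hat x_k-x_{k+1}}{\tau_k\mu_k},\quad v_k^\tau:=\hat f_k-r_{k+1},\quad \hat e_k:=v_k^\tau-\tau_k\mu_k|\hat g_k|^2.\tag{6}$$

Feasibility and complementarity give

$$v_k^\tau\ge v_k^\ell,\quad\text{with equality if }\mu_k>1.\tag{7}$$

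The aggregate linearization is

$$\bar f_k^a(x):=r_{k+1}+\langle\hat g_k,x-x_{k+1}\rangle=\hat f_k-\hat e_k+\langle\hat g_k,x-\hat x_k\rangle.\tag{8}$$

**Proposition 1** *Let (4) be feasible and let (5) hold. Then*

$$\bar f_k^a(x)\le f(x)+\eta^g\quad\text{for all }x\in\mathcal X.\tag{9}$$

*Moreover, for every pair $(x,r)$ with $r\ge\bar f_k^a(x)$,*

$$|x-x_{k+1}|^2+|x_{k+1}-\hat x_k|^2\le|x-\hat x_k|^2+2\tau_k\mu_k(r-r_{k+1}).\tag{10}$$

*Proof* In (5) a smooth function is minimized over a convex set. The first-order condition is

$$\mu_k(r-r_{k+1})-\mu_k\langle\hat g_k,x-x_{k+1}\rangle\ge0\quad\text{for all }(x,r)\in E_k.$$

Taking $r=f(x)+\eta^g$ gives (9). For (10), expand the square:

$$|x-\hat x_k|^2=|x-x_{k+1}|^2+|x_{k+1}-\hat x_k|^2-2\tau_k\mu_k\big(\bar f_k^a(x)-r_{k+1}\big).\qquad\square$$

The method also keeps a lower estimate $f_k^{\rm low}$, which defines the gap $\Delta_k:=\hat f_k-f_k^{\rm low}$. In the statement below, data that an iteration does not update are carried over to the next one.

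**Algorithm 1 (de Oliveira and Solodov [4])**

**Step 0 (initialization)** Take $m_\ell,m_f,m_e\in(0,1)$, $\mu_{\max}\ge1$, $\tau_1\ge\tau_{\min}>0$ and $\mathtt{Tol}_\Delta,\mathtt{Tol}_e,\mathtt{Tol}_g\ge0$. Call the oracle at $\hat x_1=x_1\in\mathcal X$. Take a model $\check f_1$ and $f_1^{\rm low}\in[-\infty,f^{\inf}+\eta^g]$. Let $v_1^\ell=(1-m_\ell)\Delta_1$ if $\Delta_1$ is finite, and take any $v_1^\ell>0$ if it is not. For $k=1,2,\dots$ perform Steps 1–5.

**Step 1 (gap test)** Stop if $\Delta_k\le\mathtt{Tol}_\Delta$.

**Step 2 (subproblem)** If (4) is infeasible, make an *empty step*: put $f_{k+1}^{\rm low}=\ell_k$ and $v_{k+1}^\ell=(1-m_\ell)\Delta_{k+1}$, and end the iteration. Otherwise compute the quantities in (5) and (6).

**Step 3 (aggregate test)** Stop if $\hat e_k\le\mathtt{Tol}_e$ and $|\hat g_k|\le\mathtt{Tol}_g$.

**Step 4 (oracle)** Call the oracle at $x_{k+1}$ and take $f_{k+1}^{\rm low}\in[f_k^{\rm low},f^{\inf}+\eta^g]$.

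**Step 5 (update)** If

$$f_{x_{k+1}}\le\hat f_k-m_fv_k^\tau,\tag{11}$$

make a *descent step*: take any model $\check f_{k+1}$ and put

$$\hat x_{k+1}=x_{k+1},\quad \hat f_{k+1}=f_{x_{k+1}},\quad \tau_{k+1}=\tau_k\mu_k,\quad v_{k+1}^\ell=\min\{v_k^\ell,(1-m_\ell)\Delta_{k+1}\}.$$

Otherwise make a *null step*: take $\tau_{k+1}\in[\tau_{\min},\tau_k]$ and a model with

$$\check f_{k+1}\ge\max\{\bar f_{k+1},\bar f_k^a\}\quad\text{on }\mathcal X.\tag{12}$$

If at this null step

$$\mu_k>\mu_{\max}\quad\text{and}\quad\hat e_k\ge-m_e\tau_k\mu_k|\hat g_k|^2,\tag{13}$$

also make a *reduction*: put $v_{k+1}^\ell=m_\ell v_k^\ell$.

We record three observations.

(a) Algorithm 1 contains all the versions analyzed in [4]. Condition (13) is the inexact rule [4, (29)]. For an exact oracle, (8) and (9) at $x=\hat x_k$ give $\hat e_k\ge0$, so (13) becomes $\mu_k>\mu_{\max}$. This is the rule [4, (20)], and $\mu_{\max}=1$ gives the basic version. The bundle rules [4, (21) and (27)] both imply (12). We give each empty step its own index, which merely repeats terms of $\{\hat x_k\}$.

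(b) We always have $f_k^{\rm low}\le f^{\inf}+\eta^g$. Steps 0 and 4 require this, and at an empty step $\ell_k<\check f_k\le f+\eta^g$ on $\mathcal X$.

(c) If the algorithm does not stop, then $\Delta_k>0$ for all $k$, and hence $v_k^\ell>0$. At an empty step $\Delta_{k+1}=v_k^\ell$, so $v_{k+1}^\ell=(1-m_\ell)v_k^\ell$. Thus $\{v_k^\ell\}$ is nonincreasing. By (7) and (11), so is $\{\hat f_k\}$. Finally, $\tau_k\ge\tau_{\min}$ for all $k$.

## 3 Convergence analysis

We first show that the method cannot stall at one center and one level with bounded multipliers. We deduce that one of the two stopping measures becomes small, and the theorem follows from this.

**Lemma 1** *Suppose that Algorithm 1 does not stop, and that every iteration $k\ge k_0$ is a null step without reduction. Then $\{\mu_k\}_{k\ge k_0}$ is unbounded.*

*Proof* Assume that $\mu_k$, and thus $\lambda_k$, is bounded. For $k\ge k_0$ the quantities $\hat x_k=\hat x$, $\hat f_k=\hat f$, $v_k^\ell=v>0$ and $\ell_k=\ell$ are constant, and $\tau_{k+1}\le\tau_k\le\tau:=\tau_{k_0}$. Complementarity gives

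$$\mu_k(r-r_{k+1})=r-r_{k+1}+\lambda_k(r-\ell).$$

Dividing (10) by $2\tau_k$, we therefore obtain

$$\varphi_k+\frac{|x-x_{k+1}|^2}{2\tau}\le r+\frac{|x-\hat x|^2}{2\tau_k}+\lambda_k(r-\ell)\quad\text{whenever }r\ge\bar f_k^a(x).\tag{14}$$

We apply (14) to two pairs. The first is $(x_{k+2},r_{k+2})$, for which $\bar f_k^a(x_{k+2})\le r_{k+2}\le\ell$ by (12) and (4). The last term in (14) is then nonpositive, and $\tau_{k+1}\le\tau_k$, so

$$\varphi_k+\frac{|x_{k+2}-x_{k+1}|^2}{2\tau}\le\varphi_{k+1}.\tag{15}$$

The second is $(\hat x,c)$ with $c:=f(\hat x)+\eta^g$, which is admissible by (9):

$$\varphi_k+\frac{|\hat x-x_{k+1}|^2}{2\tau}\le c+\lambda_k(c-\ell).\tag{16}$$

Thus $\varphi_k$ is nondecreasing and bounded above, and it converges. Now (15) gives $x_{k+2}-x_{k+1}\to0$. By (16) the points $x_{k+1}$ are bounded, and hence so are the vectors $g_{x_{k+1}}$.

Since (11) fails, (6) and (7) yield

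$$f_{x_{k+1}}>\hat f-m_fv_k^\tau=r_{k+1}+(1-m_f)v_k^\tau\ge r_{k+1}+(1-m_f)v.$$

Using the other linearization in (12), we get

$$r_{k+2}\ge\bar f_{k+1}(x_{k+2})\ge r_{k+1}+(1-m_f)v-|g_{x_{k+1}}|\,|x_{k+2}-x_{k+1}|.$$

The last product tends to zero. Hence $r_k\to+\infty$, which contradicts $r_{k+1}\le\ell$. $\square$

**Lemma 2** *Suppose that Algorithm 1 does not stop and that $\{\hat f_k\}$ is bounded below. Then for every $\varepsilon>0$ there is an iteration $k$ at which either $\Delta_k\le\varepsilon$, or (4) is feasible and $\max\{\hat e_k,|\hat g_k|\}\le\varepsilon$.*

*Proof* Assume that there is no such iteration for some $\varepsilon>0$. At a reduction, (6), (7) and (13) give

$$\begin{aligned}v_k^\ell=\hat e_k+\tau_k\mu_k|\hat g_k|^2&\ge\max\{\hat e_k,\ (1-m_e)\tau_{\min}|\hat g_k|^2\}\\&\ge\min\{\varepsilon,\ (1-m_e)\tau_{\min}\varepsilon^2\}=:\varepsilon',\end{aligned}$$

so that $v_{k+1}^\ell\ge m_\ell\varepsilon'$. Any other change of the target sets $v_{k+1}^\ell=(1-m_\ell)\Delta_{k+1}>(1-m_\ell)\varepsilon$. Therefore $v:=\inf_kv_k^\ell>0$.

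Each descent step lowers $\hat f_k$ by at least $m_fv$. Each empty step or reduction multiplies the nonincreasing target $v_k^\ell$ by $1-m_\ell$ or by $m_\ell$. All three events thus occur finitely often, and every late iteration is a null step at which (13) fails.

At such an iteration, either $\mu_k\le\mu_{\max}$ or $\hat e_k<-m_e\tau_k\mu_k|\hat g_k|^2$. In the second case $\hat e_k<0$, so $|\hat g_k|>\varepsilon$. Then (8), (9) and (3) give

$$m_e\tau_{\min}\varepsilon^2\mu_k<-\hat e_k=\bar f_k^a(\hat x_k)-\hat f_k\le\eta+\eta^g.$$

Hence $\mu_k$ is bounded, contrary to Lemma 1. $\square$

By observation (a), the next result contains Theorems 1 and 2 of [4], as well as the convergence assertion of [4, Sect. 3.1].

**Theorem 1** *Let the oracle satisfy (3), and suppose that Algorithm 1 does not stop.*

(i) *We have $\lim_k\hat f_k\le f^{\inf}+\eta^g$, and every cluster point of $\{\hat x_k\}$ is an $(\eta+\eta^g)$-approximate solution of (1). In particular, if the centers are eventually constant, the last center is such a solution.*

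(ii) *If the oracle is exact, then $f(\hat x_k)\to f^{\inf}$ and every cluster point of $\{\hat x_k\}$ solves (1). If in addition (1) has a solution and $\{\tau_k\}$ is bounded, then $\{\hat x_k\}$ converges to a solution. The sequence $\{\tau_k\}$ is bounded whenever only finitely many descent steps are level iterations.*

*Proof* (i) Assume that $\lim_k\hat f_k>f^{\inf}+\eta^g$. Then there are $z\in\mathcal X$ and $\delta>0$ with

$$f(z)+\eta^g\le\hat f_k-\delta\quad\text{for all }k.\tag{17}$$

In particular, $\{\hat f_k\}$ is bounded below. By (9) we may take $(x,r)=(z,\hat f_k-\delta)$ in (10). At a descent step this gives

$$|z-\hat x_{k+1}|^2\le|z-\hat x_k|^2+2\tau_{k+1}(v_k^\tau-\delta).\tag{18}$$

By (11), only finitely many descent steps have $v_k^\tau>\delta$. So $|z-\hat x_k|$ increases only finitely often, and $R:=\sup_k|z-\hat x_k|$ is finite.

Now (17) and observation (b) give $\Delta_k\ge\delta$ for all $k$. Whenever (4) is feasible, (17), (9) and (8) give

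$$\delta\le\hat f_k-\bar f_k^a(z)\le\hat e_k+R|\hat g_k|.$$

This contradicts Lemma 2 for any $\varepsilon<\delta/(1+R)$, and proves the bound on $\lim_k\hat f_k$. The statement on cluster points follows because $f(\hat x_k)\le\hat f_k+\eta$, $f$ is continuous and $\mathcal X$ is closed.

(ii) Here $\hat f_k=f(\hat x_k)\ge f^{\inf}$, so the first assertion follows from (i). For the second, let $z$ be any solution and put $C:=2\sup_k\tau_k/m_f$. Then (17), and hence (18), holds with $\delta=0$. Together with (11), this shows that

$$|z-\hat x_k|^2+C(\hat f_k-f^{\inf})$$

is nonincreasing in $k$. Thus $\{\hat x_k\}$ is bounded and has a cluster point, which is a solution. Take that point as $z$. The displayed sequence then tends to zero along a subsequence, and so it tends to zero. Hence $\hat x_k\to z$.

The last assertion holds because $\tau_k$ increases only at descent steps with $\mu_k>1$. $\square$

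### 3.1 Finite termination

If $f^{\inf}>-\infty$ and the three tolerances are positive, Algorithm 1 stops. Indeed, $\hat f_k\ge f^{\inf}-\eta$, so an infinite run would contradict Lemma 2 with $\varepsilon$ equal to the smallest tolerance.

After a stop in Step 1, observation (b) and (3) give

$$f(\hat x_k)\le f^{\inf}+\eta+\eta^g+\mathtt{Tol}_\Delta.$$

After a stop in Step 3, relations (8), (9) and (3) give

$$f(\hat x_k)\le f(x)+\eta+\eta^g+\mathtt{Tol}_e+\mathtt{Tol}_g|x-\hat x_k|\quad\text{for all }x\in\mathcal X.$$

In particular, a run that stops with zero tolerances also ends at an $(\eta+\eta^g)$-approximate solution.

## 4 Concluding remarks

The level constraint adds a single term, $\lambda_k(r-\ell)$, to the classical null-step inequality. While the level is fixed, this term is nonpositive at the solution of the next subproblem, whatever the types of the two iterations. For this reason the proof never has to identify a step with one of a proximal method or of a level method.

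There is also a consequence for storage. Since no subsequence of proximal iterations is extracted, the bundle need not remember the latest of them. The model $\max\{\bar f_{k+1},\bar f_k^a\}$ suffices after a null step, for every $\mu_{\max}\ge1$ and every oracle satisfying (3). The argument is qualitative, and it does not address the question of worst-case complexity raised in [4].
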